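\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Fill}{\operatorname{fill}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\DM}{\mathcal{DM}}
\newcommand{\GW}{\mathcal{GW}}
\newcommand{\DGW}{\mathcal{DGW}}
\newcommand{\TAP}{\mathcal{DGW}_{\mathrm{Tap}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}

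\title{\bf Optimal Supports for Compatible Space-Time Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kernels are compatible on a bounded domain if their Gaussian measures are equivalent. Earlier work on space-time compatibility compares parametric families in pairs. We fix a reference model and optimize over all competing kernels, stationary or not, in every spatial dimension. The reference has a spectral density with product-type tails. This covers the space-time Mat\'ern model with a positive interaction parameter and, under explicit restrictions, the dynamical Generalized Wendland model and its tapered version.

No compatible kernel can shorten the spatial or the temporal range of the reference within the domain. Some compatibility statements in the literature therefore need correction. Nevertheless, arbitrarily sparse compatible kernels exist. For every nonincreasing dynamical radius $\psi$, we bound the least Kullback--Leibler divergence from above and below by truncations of $\int t^{-2}\psi(t)^{-d}\dd t$. Among all kernels that are nonzero on at most a fraction $v$ of the pairs of points, the least divergence has exact order $v^{-1}\log^2(1/v)$. This order is attained by a dynamical support with hyperbolic radius $\psi(t)\propto t^{-1/d}$.
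\end{abstract}

\noindent{\em Keywords: Dynamical support; Equivalence of Gaussian measures; Fixed-domain asymptotics; Hyperbolic cross; Kullback--Leibler divergence; Sparsity.}

\section{Introduction}\label{sec1}

This paper determines how sparse a space-time kernel can be while remaining compatible with a given model, and which shape of support is best. Compatibility means equivalence of the two Gaussian measures on a bounded domain. It allows one kernel to replace the other in kriging with no asymptotic loss \citep{Stein90}, so a sparse compatible kernel is an attractive substitute for a dense one.

Three lines of work on spatial fields motivate the question.
\medskip

\noindent 1. In dimensions up to three, a Mat\'ern kernel is compatible with kernels of arbitrarily small support. Examples are its tapered versions \citep{FGN,KSN} and Generalized Wendland kernels \citep{BFFP}.\\[1mm]
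2. The support may shrink as the sample grows. Sufficient rates are known for likelihood estimation \citep{WL}, for prediction \citep{XDGW} and for posterior contraction \citep{KSS}. These results concern particular sparse approximations.\\[1mm]
3. Compatibility within the Mat\'ern class is settled in all dimensions \citep{Zhang,Anderes,Pillai}, and \cite{Cas} treats general spectral densities with a power-law expansion. Separable kernels fall outside that theory. For them, all scale parameters can be consistently estimable \citep{Ying,Loh}.

\subsection{Context and challenges}

\cite{PBG} introduced kernels whose spatial support varies with the time lag. Their compatibility with the space-time Mat\'ern model of \cite{FCD} and \cite{IL} was studied by \cite{FPB22}; see also \cite{FPB25}. The closest work to ours is \cite{FFP}, which adds a temporal taper and so obtains a compact support in space and time. For $d=1,2$, its main theorem (Theorem 4.1 there) asserts that two tapered models are compatible exactly when one scalar function of their parameters agrees. Its Theorems 4.2 and 4.3 assert that a tapered model can be compatible with a dynamically or a fully supported one. Together, these statements would make small compact supports as useful in space-time as they are in space.

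As stated, they do not hold; see Corollary \ref{cor:compact}. The spectral densities involved behave like a power of the spatial frequency times a power of the temporal frequency. The kernels are then singular along both axes of the lag space, and a compatible kernel must reproduce these singularities. This leaves open whether any sparse compatible kernel exists. A kernel that keeps the two axes and vanishes away from them must still be positive definite. To show that it is optimal, one must also handle competitors with an arbitrary pattern of zeros and no spectral density.

\subsection{Contribution}

We replace the comparison of two parametric kernels by an optimization over all kernels, for every $d\ge1$. We also quantify compatibility by the Kullback--Leibler divergence, which is finite exactly for compatible kernels.

Theorem \ref{thm:radius} identifies, up to boundary cases, the dynamical radii that admit a compatible kernel, and gives two-sided bounds on the least divergence. Theorem \ref{thm:sparse} gives the exact order of the least divergence at a given level of sparsity, and shows that a hyperbolic dynamical support attains it. We are not aware of an earlier construction of such kernels, or of a lower bound over all supports.

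The tools have several antecedents. Lemma \ref{lem:upper} is a quantitative form of the spectral criterion of \cite{SY}. Lemma \ref{lem:test} quantifies the familiar proof of orthogonality through a Bessel family, used for instance by \cite{Cas}. The dyadic decomposition is standard in hyperbolic cross approximation \citep{DTU}. Summing over all boxes of a given volume to gain a logarithm is an idea of \cite{Roth}.

Section \ref{sec2} fixes the notation, Section \ref{sec3} describes the reference models, and Section \ref{sec4} states the theorems. All proofs are in the appendices.

\section{Background material}\label{sec2}

\subsection{Space-time covariance functions}

Let $D\subset\R^d$ be nonempty, bounded, open and connected, and let $\cT$ be a nonempty bounded open interval. Put $X=D\times\cT$ and $n=d+1$. A \emph{kernel} is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. We write $P(K)$ for the law of a zero mean Gaussian field $Z$ with covariance $K$. A stationary kernel is written as a function of the lag $x=(h,t)$, and its spectral density $f$ satisfies $K(x)=\int e^{i\omega\cdot x}f(\omega)\dd\omega$, where $\omega=(z,\tau)$.

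The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure, and $\jb{y}=(1+|y|^2)^{1/2}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold up to positive constants. These may depend on the reference model and on $X$, but never on the competing kernel or its support.

Let $\psi:(0,\infty)\to[0,\infty]$ be nonincreasing. A kernel has \emph{dynamical radius} $\psi$ if
$$K\big((s,t),(s',t')\big)=0\qquad\text{whenever } t\ne t' \text{ and } |s-s'|>\psi(|t-t'|).$$
The choice $\psi\equiv\infty$ allows a full support. A kernel has \emph{compact support} $(h_o,t_o)$ if it vanishes whenever $|s-s'|>h_o$ or $|t-t'|>t_o$. It then has dynamical radius $h_o\one_{(0,t_o]}$. For an arbitrary kernel, we measure sparsity by
$$\Fill(K)=|X|^{-2}\,\big|\{(x,y)\in X\times X:K(x,y)\neq0\}\big|.$$
This is the expected proportion of nonzero off-diagonal entries in the covariance matrix of independent uniform sites.

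\subsection{Spatial and temporal margins}

For $\kappa>0$, the Generalized Wendland function is zero for $r\ge\beta$ and equals
$$\GW(r;\beta,\mu,\kappa)=\frac1{B(2\kappa,\mu+1)}\int_{r/\beta}^1u\big(u^2-(r/\beta)^2\big)^{\kappa-1}(1-u)^\mu\dd u$$
for $0\le r<\beta$. For $\kappa=0$ it is $(1-r/\beta)_+^\mu$. It is positive and decreasing on $[0,\beta)$. It is positive definite on $\R^d$ when $\mu\ge\eta$, where $\eta=(d+1)/2+\kappa$. The Cauchy function is $\mathcal C(t;\xi,\delta,\gamma)=(1+(|t|/\xi)^\delta)^{-\gamma}$, with $\xi,\gamma>0$ and $0<\delta\le2$.

\section{The $\DM$, $\DGW$ and $\TAP$ reference models}\label{sec3}

\noindent\emph{1. The space-time Mat\'ern model} $\DM$ has spectral density proportional to
\begin{equation}\label{DM}
\big(\zeta^2\upsilon^2+\upsilon^2|z|^2+\zeta^2\tau^2+\epsilon|z|^2\tau^2\big)^{-\nu},\qquad \zeta,\upsilon>0,\quad 0\le\epsilon\le1 .
\end{equation}

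\noindent\emph{2. The dynamical Generalized Wendland model} is
$$\DGW(h,t)=\sigma^2\,\mathcal C(t;\xi,\delta,\gamma)\,\GW\big(|h|/\mathcal C(t;\xi,\delta,1);\beta,\mu,\kappa\big).$$

\noindent\emph{3. The tapered model} is $\TAP(h,t)=\DGW(h,t)\,(1-|t|/\xi)_+^4$.
\medskip

Our theorems use only the following properties of the reference kernel $K_0$ and its spectral density $f_0$. Split $\R^n=\R^{d_1}\times\dots\times\R^{d_p}$ into blocks and write $\omega=(\omega_1,\dots,\omega_p)$. The main case is $p=2$, with one block for space and one for time.

\begin{quote}
\textbf{Condition A.} The density $f_0$ is continuous and radial in each block, and
$$f_0(\omega)\asymp w(\omega):=\prod_{i=1}^p\jb{\omega_i}^{-a_i},\qquad a_i>d_i .$$
There are integers $m_i\ge1$ with $\sum_id_i/m_i<2$ such that $f_0$ is $C^{m_i}$ in $\omega_i$, and $|\partial_{\omega_i}^\alpha f_0|\lesssim w\,\jb{\omega_i}^{-|\alpha|}$ for $|\alpha|\le m_i$.

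\textbf{Condition B.} Condition A holds with the two blocks $z$ and $\tau$, and exponents $(a_1,a_2)=(a,b)$. The pointwise limits
$$q_\rS(z)=\lim_{|\tau|\to\infty}|\tau|^bf_0(z,\tau),\qquad q_\rT(\tau)=\lim_{|z|\to\infty}|z|^af_0(z,\tau)$$
exist. Let $Q_\rS$ and $Q_\rT$ be the covariance functions with these spectral densities. There are \emph{ranges} $R_0,T_0\in(0,\infty]$ such that $Q_\rS(h)>0$ for $|h|<R_0$, $Q_\rT(t)>0$ for $|t|<T_0$, and $K_0(h,t)=0$ if $|h|\ge R_0$ or $|t|\ge T_0$.
\end{quote}

\begin{table}[ht]
\centering
\caption{Exponents and ranges of the reference models.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Family & Support & $a$ & $b$ & $R_0$ & $T_0$\\ \hline
$\DM$, $\epsilon>0$ & full & $2\nu$ & $2\nu$ & $\infty$ & $\infty$\\
$\DGW$ & dynamical & $2\eta$ & $1+\delta$ & $\beta$ & $\infty$\\
$\TAP$ & compact & $2\eta$ & $1+\min(\delta,1)$ & $\beta$ & $\xi$\\ \hline
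\end{tabular}
\end{table}

\begin{prop}\label{prop:models}
The following models satisfy Conditions A and B, with the values in Table \ref{tab}.
\begin{enumerate}
\item $\DM$ with $\epsilon>0$ and $\nu>d/2$.
\item $\TAP$ with $\mu>\eta+d+5$, $\gamma\ge2\kappa+3$ and $\delta\le1$.
\item $\DGW$ under the restrictions of point 2, if also $\delta(\gamma-2\kappa-1)>2$.
\end{enumerate}
Point 2 extends to $1<\delta\le2$, and point 3 to $1<\delta<2$, whenever the Fourier transform of the model is strictly positive. The model $\DM$ with $\epsilon=0$ and $\nu>(d+1)/2$ satisfies Condition A with $p=1$.
\end{prop}

These restrictions apply to the reference model only. Competing kernels are unrestricted.

\section{Compatibility theorems for space-time covariance functions}\label{sec4}

Let $\KL(K)\in[0,\infty]$ be the Kullback--Leibler divergence $\KL(P(K)\,\|\,P(K_0))$ on the paths over $X$. It is the supremum of the divergences over all finite designs. It is finite if $K$ is compatible with $K_0$; otherwise it is infinite and the two measures are orthogonal (Appendix \ref{appA}).

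The ranges that can be observed within the domain are
$$R_*=\min(R_0,\diam D),\qquad T_*=\min(T_0,|\cT|).$$
For a nonincreasing $\psi$, and with $1/0=\infty$, define
$$J(\psi)=\inf\{\KL(K):K\text{ has dynamical radius }\psi\},\qquad I_{R,T}(\psi)=\int_0^T\frac{\one\{\psi(t)<R\}}{t^2\,\psi(t)^d}\dd t .$$

\begin{thm}\label{thm:radius}
Let $d\ge1$ and let $K_0$ satisfy Conditions A and B. Fix positive real numbers $R<R_*<R'$ and $T<T_*<T'$. There is a constant $C$ such that, for every nonincreasing $\psi$,
\begin{equation}\label{main1}
C^{-1}I_{R,T}(\psi)\ \le\ 1+J(\psi)\ \le\ C\big(1+I_{R',T'}(\psi)\big).
\end{equation}
The upper bound is achieved by a stationary, spatially isotropic and temporally symmetric covariance function on $\R^d\times\R$. In particular, a kernel with dynamical radius $\psi$ that is compatible with $K_0$
\begin{enumerate}
\item exists if $\psi(0+)>R_*$ and $\psi(t)>0$ for some $t>T_*$;
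\item exists only if $\psi(0+)\ge R_*$ and $\psi(t)>0$ for all $t<T_*$.
\end{enumerate}
\end{thm}

Thus the support must reach the observable range along each axis, but its two arms may be arbitrarily thin. For example, take $\psi=\infty$ on $(0,\theta]$ and $\psi=\rho$ afterwards, with $\theta$ and $\rho$ small. Then $J(\psi)\asymp\rho^{-d}\theta^{-1}$. This straight cross contains a fraction $v\asymp\rho^d+\theta$ of the pairs of points, so its least divergence is at best of order $v^{-2}$. The next theorem shows how much a better shape can gain.

\begin{thm}\label{thm:sparse}
Let $d\ge1$ and let $K_0$ satisfy Condition A. For all sufficiently small $v>0$,
\begin{equation}\label{main2}
\inf\{\KL(K):\Fill(K)\le v\}\ \asymp\ \frac{\log^{2(p-1)}(1/v)}{v},
\end{equation}
where the infimum is over all kernels, stationary or not. For the models in Table \ref{tab}, under the restrictions of Proposition \ref{prop:models}, the order is $v^{-1}\log^2(1/v)$. It is attained by a stationary, spatially isotropic and temporally symmetric kernel with dynamical radius
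$$\psi(t)=(\varrho/t)^{1/d},\qquad \varrho\asymp v/\log(1/v).$$
\end{thm}

So no pattern of zeros improves on the hyperbolic dynamical support by more than a constant factor. For $\DM$ with $\epsilon=0$ the order in \eqref{main2} is $1/v$. The squared logarithm is therefore due to the interaction term in \eqref{DM}.

We now return to the comparisons made by \cite{FFP}.

\begin{cor}\label{cor:compact}
\begin{enumerate}
\item Under Conditions A and B, a kernel with compact support $(h_o,t_o)$ that is compatible with $K_0$ exists if and only if $h_o\ge R_*$ and $t_o\ge T_*$.
\item Two $\TAP$ models covered by Proposition \ref{prop:models}, with the same $(\mu,\kappa,\delta,\gamma)$, are compatible if and only if they have the same $(\sigma^2,\beta,\xi)$.
\end{enumerate}
\end{cor}

Point 2 is a by-product of the proofs, and parallels the results of \cite{Ying} and \cite{Loh} for separable kernels. It corrects Theorem 4.1 of \cite{FFP}, which for $\delta=1$ and a common $\xi$ requires only that $\sigma^2/\beta^{2\kappa+1}$ agree. Point 1 shows that a tapered model with $\xi<|\cT|$ is orthogonal to each $\DM$ and $\DGW$ model in points 1 and 3 of Proposition \ref{prop:models}, contrary to their Theorems 4.2 and 4.3. The reason is that their spectral expansions let both frequencies diverge. The integral criterion for equivalence also involves the strips where one frequency stays bounded, and the limits $q_\rS$ and $q_\rT$ come from these strips.

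The statistical consequences sought in that paper do hold for the kernels constructed here. Fix one of them, with any prescribed bound $v>0$ on its fill. Along any dense sequence of sites, kriging under an equivalent Gaussian measure is asymptotically efficient, and its reported variance is asymptotically correct \citep{Stein90}. If the variance factor is unknown, its maximum likelihood estimator under the sparse kernel has the same limit law as under $K_0$ (Appendix \ref{appD}).

\section{Conclusion}

For space-time models with product-type spectral tails, shrinking a compact support destroys compatibility. A dynamical support can preserve it at any level of sparsity, and the hyperbolic radius is optimal in order among all supports.

Several questions remain. Theorem \ref{thm:radius} does not decide the boundary cases in which an arm of the support ends exactly at $R_*$ or $T_*$. We have not optimized the restrictions on $\mu$ and $\gamma$ in Proposition \ref{prop:models}, and they exclude part of the parameter range in \cite{FFP}. Our kernels are given by series, and closed forms would be useful in practice. Finally, the rates concern $\KL(P(K)\,\|\,P(K_0))$. The reverse divergence is finite for the same kernels, but we do not know its optimal order.

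\appendix

\section{Equivalence of Gaussian measures}\label{appA}

Condition A is assumed in Appendices \ref{appA} and \ref{appB1}. Put $\phi(\lambda)=(\lambda-1-\log\lambda)/2$. Let $\cH$ be the closed linear span of $\{Z(x):x\in X\}$ in $L^2(P(K_0))$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Under $P(K_0)$ we regard $Z$ as a stationary field on all of $\R^n$.

We use the Feldman--H\'ajek theorem in the following form \citep[Chapter III]{IR}. On a finite design with covariance matrices $\Sigma$ and $\Sigma_0$, the divergence is the sum of $\phi$ over the eigenvalues of $\Sigma_0^{-1}\Sigma$. Its supremum over designs is $\KL(K)$. The measures are equivalent if $\KL(K)<\infty$, and orthogonal otherwise. In the first case there are an orthonormal basis $(W_i)$ of $\cH$ and numbers $\lambda_i>0$, with $\sum_i(\lambda_i-1)^2<\infty$, such that
\begin{equation}\label{FH}
\cov_K(U,V)=\sum_i\lambda_i(U,W_i)(V,W_i),\qquad \KL(K)=\sum_i\phi(\lambda_i).
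\end{equation}
We often use Peetre's inequality $\jb{y}^{r}\le2^{|r|/2}\jb{y-y'}^{|r|}\jb{y'}^{r}$, $r\in\R$. It gives $w(\omega)\lesssim\jb{\omega-\omega'}^{C}w(\omega')$.

\begin{lem}\label{lem:upper}
If $K$ is stationary with spectral density $f>0$, then $\KL(K)\lesssim\int\phi(f/f_0)\dd\omega$.
\end{lem}

\begin{proof}
Fix a finite design and diagonalize $\Sigma_0$ and $\Sigma$ simultaneously. This gives linear combinations $u_i$ of the functions $e^{i\omega\cdot x}$, $x$ in the design, that are orthonormal in $L^2(f_0)$. The eigenvalues of $\Sigma_0^{-1}\Sigma$ are $\int|u_i|^2f$. By Jensen's inequality, the divergence on the design is at most $\int\phi(f/f_0)\sum_i|u_i|^2f_0$. It remains to show that $f_0\sum_i|u_i|^2\lesssim1$.

Fix a Schwartz function $g$ with $\int g(\omega)e^{-i\omega\cdot x}\dd\omega=1$ for $x\in X$. Every $u$ in the complex span of the $u_i$ satisfies $u=u*g$. Hence
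$$|u(\omega)|^2\le\|u\|^2_{L^2(f_0)}\int\frac{|g(\omega-\omega')|^2}{f_0(\omega')}\dd\omega'\lesssim\frac{\|u\|^2_{L^2(f_0)}}{f_0(\omega)} .$$
For fixed $\omega$, take $u=\sum_i\overline{u_i(\omega)}\,u_i$.
\end{proof}

\begin{lem}\label{lem:test}
Let $(U_\alpha)$ and $(V_\alpha)$ be measurable families of finite linear combinations of the $Z(x)$, $x\in X$, indexed by a measure space $(\mathcal A,\mathfrak m)$. Suppose that
$$\|U_\alpha\|^2\le B,\qquad\int(W,U_\alpha)^2\,\mathfrak m(\mathrm d\alpha)\le B\|W\|^2\quad\text{for all }W\in\cH,$$
and that the same holds for $V_\alpha$. If $|\cov_K(U_\alpha,V_\alpha)-(U_\alpha,V_\alpha)|\ge\varepsilon>0$ for all $\alpha$, then $\mathfrak m(\mathcal A)\le C(B,\varepsilon)\KL(K)$.
\end{lem}

\begin{proof}
We may assume $\KL(K)<\infty$. Choose $C_1$ such that $|\lambda-1|\le\varepsilon/(2B)+C_1\phi(\lambda)$ for all $\lambda>0$. By \eqref{FH},
$$\varepsilon\le\sum_i|\lambda_i-1|\frac{(U_\alpha,W_i)^2+(V_\alpha,W_i)^2}2\le\frac\varepsilon2+C_1\sum_i\phi(\lambda_i)\frac{(U_\alpha,W_i)^2+(V_\alpha,W_i)^2}2 .$$
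Subtracting $\varepsilon/2$ and integrating gives $\varepsilon\,\mathfrak m(\mathcal A)/2\le C_1B\KL(K)$.
\end{proof}

\section{Technical results}

\subsection{Technical lemmas}\label{appB1}

For $j\in\Z^p$ put
$$B_j=\{x\in\R^n:|x_i|\le2^{-j_i},\ i=1,\dots,p\},\qquad N_j=2^{\sum_id_ij_i},$$
so that $|B_j|=|B_0|/N_j$. A set $\Gamma\subset\Z^p$ is a \emph{lower set} if $j\in\Gamma$ and $l\le j$ coordinatewise imply $l\in\Gamma$.

The first lemma constructs the sparse kernels. It discards the dyadic frequency blocks indexed by $\Gamma$, smooths each remaining block as much as the support requires, and adds a term that restores positivity.

\begin{lem}\label{lem:construct}
Let $\Gamma$ be a lower set with $0\in\Gamma$ and $V=\sum_{j\in\Gamma}N_j<\infty$. Let $\chi(x)=\prod_i\chi_i(x_i)$, where each $\chi_i$ is either identically one or a real radial $C_c^\infty$ function, and suppose $\chi K_0=K_0$. Then there is a stationary covariance function $K$ on $\R^n$, radial in each block, that vanishes outside $\{\chi\ne0\}\cap\bigcup_{j\notin\Gamma}B_j$ and satisfies $\KL(K)\le CV$. The constant $C$ does not depend on $\Gamma$.
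\end{lem}

\begin{proof}
\emph{Step 1: an error envelope.} Let $m=\prod_im_i$ and $k=(m/m_1,\dots,m/m_p)$. Condition A gives $1<N_k<2^{2m}$. Put $\Lambda=\N_0^p\setminus\Gamma$. For $j\in\Lambda$, let $\ell(j)$ be the largest integer $\ell\ge0$ with $j-\ell k\notin\Gamma$, and set $\varepsilon_j=2^{-m\ell(j)}$. The map $j\mapsto j-(\ell+1)k$ sends $\{j:\ell(j)=\ell\}$ injectively into $\Gamma$. Therefore
\begin{equation}\label{sumeps}
\sum_{j\in\Lambda}N_j\varepsilon_j^2\le V\sum_{\ell\ge0}N_k^{\ell+1}2^{-2m\ell}\lesssim V .
\end{equation}

Take a smooth, radial, nonincreasing function $\theta$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. In each block use the partition of unity formed by $\theta(y)$ and by $\theta(2^{-r}y)-\theta(2^{1-r}y)$, $r\ge1$. Let $(\theta_j)_{j\in\N_0^p}$ be the product partition. On the support of $\theta_j$ we have $\jb{\omega_i}\asymp2^{j_i}$. Also, $\theta_j(\omega)\theta_l(\omega)\ne0$ implies $|j_i-l_i|\le1$ for all $i$.

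Fix $A>\max_i(a_i+d_i)$ and define
$$E_j(\omega)=\prod_i2^{-j_ia_i}\jb{2^{-j_i}\omega_i}^{-A},\qquad E=\sum_{j\in\Lambda}\varepsilon_jE_j .$$
Then $E_j\gtrsim w$ on the support of $\theta_j$. Summing geometric series, changing variables, and applying Peetre's inequality give, respectively,
\begin{equation}\label{env}
\sum_{j\in\N_0^p}E_j\lesssim w,\qquad\int\frac{E_j}{w}\lesssim N_j,\qquad E(\omega')\lesssim\jb{\omega-\omega'}^{pA}E(\omega).
\end{equation}

\emph{Step 2: smoothing the blocks.} Let $\rho_i$ be a real radial Schwartz function on $\R^{d_i}$ whose transform $\int e^{i\omega_i\cdot x_i}\rho_i(\omega_i)\dd\omega_i$ is supported in the unit ball and equals $1$ near the origin. Thus $\rho_i$ has integral one and all its other moments vanish. For $j\in\Lambda$, let $g_j$ be the convolution of $\theta_jf_0$ with $\prod_ir_i^{-d_i}\rho_i(\omega_i/r_i)$, where $r_i=2^{j_i-\ell(j)k_i}$. The transform of $g_j$ vanishes outside $B_{j-\ell(j)k}$, and $j-\ell(j)k\notin\Gamma$. We claim that
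\begin{equation}\label{block}
|g_j-\theta_jf_0|\lesssim\varepsilon_jE_j .
\end{equation}

Use the variables $y_i=2^{-j_i}\omega_i$. The function $u=2^{\sum_ij_ia_i}\theta_jf_0$ is supported where all $|y_i|\le2$. By Condition A, its derivatives in $y_i$ up to order $m_i$ are bounded uniformly in $j$. In these variables the convolution is $S_1\cdots S_p$, where $S_i$ convolves in $y_i$ with $\rho_i$ at the scale $s_i=2^{-\ell(j)k_i}\le1$. Note that $s_i^{m_i}=\varepsilon_j$.

Taylor's formula and the vanishing moments give $|S_iu-u|\lesssim s_i^{m_i}$. For $|y_i|>4$ we have $u=0$, and the decay of $\rho_i$ gives $|S_iu|\lesssim(s_i/|y_i|)^{m_i+A}$. Moreover $S_iu-u=0$ if $|y_l|>2$ for some $l\ne i$. Hence $|S_iu-u|\lesssim\varepsilon_j\prod_l\jb{y_l}^{-A}$. Each $S_l$ preserves this bound up to a constant, by Peetre's inequality. The identity $S_1\cdots S_pu-u=\sum_iS_1\cdots S_{i-1}(S_iu-u)$ now proves \eqref{block}.

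Put $g=\sum_{j\in\Lambda}g_j$ and $\vartheta=\sum_{j\in\Lambda}\theta_j$. Then $\vartheta$ is continuous, $0\le\vartheta\le1$, and $|g-\vartheta f_0|\lesssim E$.

\emph{Step 3: the cutoff.} Write $\chi(x)=\int e^{i\omega\cdot x}\pi(\mathrm d\omega)$. The signed measure $\pi$ is a product of Schwartz densities and Dirac masses, so $|\pi|$ has moments of all orders. By \eqref{env}, $|\pi*(g-\vartheta f_0)|\lesssim E$. Since $\chi K_0=K_0$, we have $\pi*f_0=f_0$, and thus
$$\big(\pi*(\vartheta f_0)-\vartheta f_0\big)(\omega)=\int f_0(\omega-\omega')\,\big[\vartheta(\omega-\omega')-\vartheta(\omega)\big]\,\pi(\mathrm d\omega').$$
If the bracket is nonzero, the segment from $\omega$ to $\omega-\omega'$ contains a point $\omega''$ with $0<\vartheta(\omega'')<1$. Then $\theta_j(\omega'')\theta_l(\omega'')\ne0$ for some $j\in\Lambda$ and $l\in\Gamma$. As $j-k\le l$, we have $\varepsilon_j=1$, so $w(\omega'')\lesssim E(\omega'')$. It follows that
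$$f_0(\omega-\omega')\lesssim\jb{\omega'}^{C}w(\omega'')\lesssim\jb{\omega'}^{C+pA}E(\omega).$$
Integrating against $|\pi|$, we conclude that $|\pi*g-\vartheta f_0|\lesssim E$.

\emph{Step 4: positivity.} Since $K_0(0)>0$, we have $\chi=1$ on $cB_0$ for some $c\in(0,1]$. The function $b_i=\jb{\cdot}^{-A}*\rho_i(c\,\cdot/2)^2$ on $\R^{d_i}$ is radial and comparable to $\jb{\cdot}^{-A}$. Its transform is supported in the ball of radius $c$. Define $\widetilde E$ as $E$, with $b_i$ in place of $\jb{\cdot}^{-A}$ in the $i$th factor. Then $\widetilde E\asymp E$, and the transform of its $j$th term is supported in $cB_j\subset B_j\cap\{\chi=1\}$. For a large constant $C_0$, the function $f=\pi*g+C_0\widetilde E$ satisfies
\begin{equation}\label{sandwich}
\vartheta f_0+E\le f\le\vartheta f_0+CE .
\end{equation}
All the series converge absolutely in $L^1$, by \eqref{env} and \eqref{block}. So $f$ is a positive spectral density, radial in each block, and its covariance function $K$ has the required support.

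\emph{Step 5: the divergence.} Where $\vartheta=1$, we have $1\le f/f_0\le1+CE/w$. The Cauchy--Schwarz inequality and \eqref{env} give
$$\phi(f/f_0)\lesssim(E/w)^2\lesssim\sum_{j\in\Lambda}\varepsilon_j^2E_j/w .$$
The integral of the right side is $O(V)$, by \eqref{env} and \eqref{sumeps}.

Where $\vartheta<1$, we have $\theta_l\ne0$ for some $l\in\Gamma\cap\N_0^p$. Let $r(l)\ge1$ be the least integer for which $j=l+r(l)k\notin\Gamma$. It exists because $V<\infty$, and $\varepsilon_j=1$. On the support of $\theta_l$, \eqref{sandwich} gives
$$2^{-r(l)\sum_ik_ia_i}\lesssim E_j/w\lesssim f/f_0\lesssim1,$$
so $\phi(f/f_0)\lesssim r(l)$ there. This support has measure $O(N_l)$. The map $l\mapsto l+(r-1)k$ sends $\{l:r(l)=r\}$ injectively into $\Gamma$. Hence
$$\int_{\{\vartheta<1\}}\phi(f/f_0)\lesssim\sum_lN_l\,r(l)\le V\sum_{r\ge1}rN_k^{1-r}\lesssim V .$$
Lemma \ref{lem:upper} completes the proof.
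\end{proof}

For the lower bounds, fix an integer $M>\max_ia_i/2$ and write $\Delta_yZ(x)=Z(x+y)-Z(x)$. Given a kernel $K$, let
$$\cS_j=\{(x,y)\in X\times X:K(x,y)\ne0,\ y-x\in(M+1)B_j\}.$$

\begin{lem}\label{lem:thin}
There are $j_0\in\N$ and $c_0>0$ with the following property. Call $j$ \emph{thin} for $K$ if $\min_ij_i\ge j_0$ and $|\cS_j|\le c_0/N_j$. Then every kernel $K$ satisfies
$$\sum_{j\text{ thin}}N_j\lesssim\KL(K).$$
\end{lem}

\begin{proof}
Fix a unit vector $e_i$ in each block. For $j\in\N_0^p$, let
$$Y_j(x)=\sigma_j^{-1}\Big(\prod_i\Delta^M_{2^{-j_i}e_i}\Big)Z(x),$$
where $\sigma_j$ is chosen so that $\|Y_j(x)\|=1$. Under $P(K_0)$, the field $Y_j$ has spectral density
$$f^{(j)}(\omega)=\sigma_j^{-2}f_0(\omega)\prod_i|2\sin(2^{-j_i-1}\omega_i\cdot e_i)|^{2M}.$$
Integrating over the set where all $|2^{-j_i}\omega_i-e_i|\le1/2$ shows that $\sigma_j^2\gtrsim N_j2^{-\sum_ij_ia_i}$. Thus
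\begin{equation}\label{Wj}
N_jf^{(j)}(\omega)\lesssim\prod_iG_i(2^{-j_i}|\omega_i|),\qquad G_i(y)=y^{-a_i}\min(1,y^{2M}).
\end{equation}

This bound has two consequences. First, $\sum_{r\in\Z}G_i(2^{-r}y)$ is bounded in $y$, so $\sum_jN_jf^{(j)}\lesssim1$. If $W\in\cH$ corresponds to $u\in L^2(f_0)$ under the spectral isometry, Plancherel's theorem gives
\begin{equation}\label{bessel}
\sum_jN_j\int_{\R^n}(W,Y_j(x))^2\dd x=(2\pi)^n\int|u|^2f_0\sum_jN_jf^{(j)}\lesssim\|W\|^2 .
\end{equation}
Second, $G_i(|\cdot|)$ is integrable on $\R^{d_i}$. For $y\in\varepsilon B_j$, \eqref{Wj} gives
$$1-(Y_j(x),Y_j(x+y))\lesssim\int\min\Big(2,\varepsilon\sum_i|\omega_i|\Big)\prod_iG_i(|\omega_i|)\dd\omega,$$
which tends to zero with $\varepsilon$. Fix $\varepsilon\in(0,1)$ such that $(Y_j(x),Y_j(x+y))\ge1/2$ for all $j$, $x$ and $y\in\varepsilon B_j$.

Choose a ball $X_0$ with closure in $X$. Choose $j_0$ so that $X_0+(M+1)B_j\subset X$ whenever $\min_ij_i\ge j_0$. For such $j$ and $(x,y)\in X_0\times\varepsilon B_j$, the number $\cov_K(Y_j(x),Y_j(x+y))$ is a linear combination of $(M+1)^{2p}$ values $K(x+x',x+y+x'')$. The shifts $x',x''$ do not depend on $(x,y)$, and the lags lie in $(M+1)B_j$. Hence this covariance is nonzero on a set of pairs $(x,y)$ of measure at most $(M+1)^{2p}|\cS_j|$. Take $c_0=|X_0|\,|\varepsilon B_0|/(2(M+1)^{2p})$. For thin $j$, the covariance then vanishes on at least half of $X_0\times\varepsilon B_j$.

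Let $\mathcal A$ be the set of triples $(j,x,y)$, with $j$ thin, at which it vanishes. Give the $j$th part of $\mathcal A$ the measure $N_j\dd x\dd y/|\varepsilon B_j|$. The total mass is at least $\frac12|X_0|\sum_{j\text{ thin}}N_j$. By \eqref{bessel}, Lemma \ref{lem:test} applies to $U=Y_j(x)$ and $V=Y_j(x+y)$.
\end{proof}

The previous lemma concerns small lags. The next one concerns the two axes.

\begin{lem}\label{lem:axes}
Assume Conditions A and B.
\begin{enumerate}
\item Fix $s,s'\in D$ with $|s-s'|<R_0$. If $K((s,t),(s',t'))=0$ whenever $|t-t'|\ge\rho>0$, then $\rho^{-1}\lesssim1+\KL(K)$.
\item Fix $t,t'\in\cT$ with $|t-t'|<T_0$. If $K((s,t),(s',t'))=0$ whenever $|s-s'|\ge\rho>0$, then $\rho^{-d}\lesssim1+\KL(K)$.
\item Suppose that $K$ also satisfies Conditions A and B, with the same $a$ and $b$, and is compatible with $K_0$. Then the two kernels have the same $Q_\rS$ on $D-D$ and the same $Q_\rT$ on $\cT-\cT$.
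\end{enumerate}
The constants in points 1 and 2 may depend on the fixed points, but not on $\rho$.
\end{lem}

\begin{proof}
We treat both axes at once. Write a point as $(x,y)$ and a frequency as $(\omega,\omega')$, where $x\in\R^{d'}$ is the variable in which we take differences. If $x$ is time, set $(d',a',Q)=(1,b,Q_\rS)$. If $x$ is space, set $(d',a',Q)=(d,a,Q_\rT)$. For a unit vector $e\in\R^{d'}$ and $\theta>0$, put
$$Y_\theta(x,y)=\theta^{(d'-a')/2}\Delta^M_{\theta e}Z(x,y).$$
After rescaling $\omega$, dominated convergence shows that, as $\theta\to0$,
\begin{align}
\big(Y_\theta(x,y),Y_\theta(x+\theta u,y')\big)&=\iint|2\sin(\omega\cdot e/2)|^{2M}e^{i\omega\cdot u+i\omega'\cdot(y'-y)}\,\theta^{-a'}f_0(\omega/\theta,\omega')\dd\omega\dd\omega'\nonumber\\
&\longrightarrow\Omega(u)\,Q(y-y'),\label{axislimit}
\end{align}
where $\Omega(u)=\int|2\sin(\omega\cdot e/2)|^{2M}|\omega|^{-a'}\cos(\omega\cdot u)\dd\omega$ is continuous and $\Omega(0)>0$. The same formula gives $\|Y_\theta(x,y)\|\lesssim1$. Plancherel's theorem in $x$, followed by the Cauchy--Schwarz inequality in $\omega'$, gives
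$$\int_{\R^{d'}}(W,Y_\theta(x,y))^2\,\frac{\mathrm dx}{\theta^{d'}}\lesssim\|W\|^2\sup_\omega\ \theta^{-a'}|2\sin(\theta\omega\cdot e/2)|^{2M}\int f_0(\omega,\omega')\dd\omega'\lesssim\|W\|^2 .$$

Fix $y,y'$ and $u$, and let $x$ range over a fixed ball whose closure lies in its domain. For small $\theta$, the families $U=Y_\theta(x,y)$ and $V=Y_\theta(x+\theta u,y')$, with the measure $\theta^{-d'}\mathrm dx$, satisfy the two bounds in Lemma \ref{lem:test}. If their covariances under $K$ and $K_0$ differ by at least a fixed positive amount, that lemma yields $\theta^{-d'}\lesssim\KL(K)$.

For points 1 and 2, take $u=\varepsilon e$, with $\varepsilon\in(0,1/2)$ and $\Omega(u)>0$, and take $\theta=\rho/\varepsilon$. Every $x$-lag in $\cov_K(U,V)$ has the form $\theta(\varepsilon+l)e$ with $l\in\Z$, and so has length at least $\rho$. Thus $\cov_K(U,V)=0$, while the limit in \eqref{axislimit} is positive. This proves the claim for $\rho$ below a fixed threshold. Above it, the claim is trivial.

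For point 3, take $u=0$ and apply \eqref{axislimit} to both kernels. If the two limits differ, then $\theta^{-d'}\lesssim\KL(K)$ for all small $\theta$, so $\KL(K)=\infty$.
\end{proof}

\subsection{Space-time spectral densities}

\begin{proof}[Proof of Proposition \ref{prop:models}]
For two blocks we take $(m_1,m_2)=(d+1,1)$, so that $d/m_1+1/m_2<2$.

\emph{The Mat\'ern model.} Let $\mathcal P$ be the polynomial in \eqref{DM}. For $\epsilon>0$ we have $\mathcal P\asymp\jb z^2\jb\tau^2$ and $|\partial_z^\alpha\partial_\tau^l\mathcal P|\lesssim\mathcal P\jb z^{-|\alpha|}\jb\tau^{-l}$. The chain rule gives Condition A. The limits $q_\rS$ and $q_\rT$ are positive multiples of $(\zeta^2+\epsilon|z|^2)^{-\nu}$ and $(\upsilon^2+\epsilon\tau^2)^{-\nu}$. Thus $Q_\rS$ and $Q_\rT$ are Mat\'ern functions, which are positive everywhere. For $\epsilon=0$ we have $\mathcal P\asymp\jb\omega^2$, and Condition A holds with $p=1$ and $m_1=n$.

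\emph{The Wendland spectrum.} For the other two models we may take $\sigma=\beta=\xi=1$, by scaling. Let
$$F_{\eta,\mu}(z)={}_1F_2\Big(\eta;\eta+\frac\mu2,\eta+\frac{\mu+1}2;-\frac{|z|^2}4\Big)=\sum_{l\ge0}\frac{(-1)^l(\eta)_l|z|^{2l}}{l!\,(2\eta+\mu)_{2l}} .$$
We use the following facts, valid for $\mu\ge\eta\ge1$ (\citealp{Zas}; \citealp[Theorem 1]{BFFP}). The spectral density of $\GW$ is a positive multiple of $F_{\eta,\mu}$, this function is nonnegative, and for some $c>0$,
$$F_{\eta,\mu}(z)=c|z|^{-2\eta}\big(1+O(|z|^{-2})\big)+O(|z|^{-\eta-\mu}),\qquad|z|\to\infty .$$
For $\mu>\eta$, termwise integration shows that $r^{2\eta+\mu-1}F_{\eta,\mu}(r)$ is a positive multiple of $\int_0^r(r-u)^{\mu-\eta-1}u^{3\eta-1}F_{\eta,\eta}(u)\dd u$. So $F_{\eta,\mu}$ has no zeros, and
\begin{equation}\label{Fasym}
F_{\eta,\mu}(z)\asymp\jb z^{-2\eta},\qquad\mu>\eta\ge1 .
\end{equation}
Termwise differentiation gives
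\begin{equation}\label{Frec}
\frac{\mathrm dF_{\eta,\mu}}{\mathrm d(|z|^2)}=-c_{\eta,\mu}F_{\eta+1,\mu},\qquad(z\cdot\nabla+2\eta)F_{\eta,\mu}=2\eta F_{\eta+1,\mu-2}.
\end{equation}
Write $F=F_{\eta,\mu}$ and $a=2\eta$. Since $\mu>\eta+d+5$, the first identity and \eqref{Fasym} give $|\partial^\alpha F|\lesssim\jb z^{-a-|\alpha|}$ for $|\alpha|\le d+5$.

Let $\Pi(t)=1$ for $\DGW$ and $\Pi(t)=(1-t)_+^4$ for $\TAP$. Up to a positive factor,
$$f_0(z,\tau)=\int_0^\infty G(z,t)\cos(\tau t)\dd t,\qquad G(z,t)=H(z,1+t^\delta)\,\Pi(t),$$
where $H(z,y)=y^{-\gamma-d}F(z/y)$. Put $\gamma'=\gamma+d-a=\gamma-2\kappa-1\ge2$. Since $\jb{z/y}\ge\jb z/y$ for $y\ge1$,
\begin{equation}\label{Hbound}
|\partial_z^\alpha\partial_y^kH(z,y)|\lesssim y^{-\gamma'-k}\jb z^{-a-|\alpha|},\qquad|\alpha|\le d+1,\quad k\le4,\quad y\ge1 .
\end{equation}

\emph{Positivity for $\delta\le1$.} Let $\Theta=z\cdot\nabla+2\eta$. Then
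\begin{align*}
-\partial_yH&=y^{-\gamma-d-1}\big[(\Theta+\gamma')F\big](z/y),\\
\partial_y^2H&=y^{-\gamma-d-2}\big[\big((\Theta+2)\Theta+(2\gamma'-1)\Theta+\gamma'(\gamma'+1)\big)F\big](z/y).
\end{align*}
By \eqref{Frec}, $\Theta F$ and $(\Theta+2)\Theta F$ are positive multiples of $F_{\eta+1,\mu-2}$ and $F_{\eta+2,\mu-4}$. Both are positive, because $\mu>\eta+6$. So $\partial_yH<0<\partial_y^2H$, and $-\partial_yH(z,1)\asymp\jb z^{-a}$. If $\delta\le1$, then $G(z,\cdot)$ is convex and decreases to zero, with $\partial_t^2G>0$ on $(0,1)$. P\'olya's argument gives $f_0(z,\tau)=\tau^{-2}\int_0^\infty(1-\cos\tau t)\,\partial_t^2G\dd t>0$ for $\tau\ne0$, and clearly $f_0(z,0)>0$. For $\delta>1$, strict positivity is assumed. The rest of the proof covers both cases.

\emph{High temporal frequencies.} Take $b\in(1,3)$ from Table \ref{tab}. Put $q(z)=-\partial_yH(z,1)$ for $\DGW$, and
$$q(z)=-\partial_yH(z,1)\,\one_{\{\delta\le1\}}+4F(z)\,\one_{\{\delta\ge1\}}$$
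for $\TAP$. In both cases $q\asymp\jb z^{-a}$. With an even $\chi_0\in C_c^\infty(-1,1)$ equal to one near the origin, write
$$G(z,t)=\big(F(z)-q(z)t^{b-1}\big)\chi_0(t)+G_1(z,t).$$
By Taylor's formula and \eqref{Hbound}, there is $\varepsilon\in(0,3-b)$ such that
$$|\partial_z^\alpha\partial_t^kG_1|\lesssim\jb z^{-a-|\alpha|}\,t^{b-1+\varepsilon-k},\qquad0<t<1,\quad|\alpha|\le d+1,\quad k\le4 .$$
For $t>1$ these derivatives vanish in the tapered case. In the untapered case they are $O(\jb z^{-a-|\alpha|}t^{-\delta\gamma'})$, with $\delta\gamma'>2$. The taper is $C^3$ on $(0,\infty)$ with Lipschitz third derivative, so four integrations by parts produce no boundary term at $t=1$.

Let $\tau\ge1$ and $l\in\{0,1\}$. Split $\int_0^\infty t^l\,\partial_z^\alpha G_1\,e^{i\tau t}\dd t$ with the factors $\chi_0(\tau t)$ and $1-\chi_0(\tau t)$. Bound the first part directly, and integrate the second by parts four times. Since $b+\varepsilon+l<4$, both parts are $O(\jb z^{-a-|\alpha|}\tau^{-b-\varepsilon-l})$.

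The cosine transform of $\chi_0$ is a Schwartz function. That of $t^{b-1}\chi_0(t)$ is $\Gamma(b)\cos(\pi b/2)\tau^{-b}$, up to a term that decreases rapidly together with its derivatives. With $c_b=-\Gamma(b)\cos(\pi b/2)>0$, we obtain
\begin{equation}\label{tail}
\big|\partial_z^\alpha\partial_\tau^l\big(f_0-c_b\,q(z)\tau^{-b}\big)\big|\lesssim\jb z^{-a-|\alpha|}\tau^{-b-\varepsilon-l},\qquad\tau\ge1 .
\end{equation}
For $|\tau|\le1$, differentiation under the integral gives $|\partial_z^\alpha\partial_\tau^lf_0|\lesssim\jb z^{-a-|\alpha|}$. This proves all the upper bounds in Condition A. It also gives $f_0\gtrsim w$ for $|\tau|\ge\tau_0$, with $\tau_0$ large.

\emph{High spatial frequencies.} As $|z|\to\infty$, the function $|z|^aG(z,t)$ tends to a positive multiple of $(1+t^\delta)^{-\gamma'}\Pi(t)$. By \eqref{Hbound} the convergence holds in $L^1(\mathrm dt)$. Hence $|z|^af_0(z,\tau)$ converges uniformly in $\tau$ to a continuous limit $q_\rT$.

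This limit is strictly positive. Indeed, the Cauchy function is a scale mixture of Gaussian functions, which settles the untapered case. In the tapered case, $q_\rT$ is the convolution of a nonzero finite measure with the spectral density of the taper, and that density is positive by P\'olya's argument. So $f_0\gtrsim w$ for $|\tau|\le\tau_0$ and large $|z|$. On the remaining compact set, $f_0$ is continuous and positive. This proves Condition A.

Finally, $Q_\rT(t)$ is a positive multiple of $(1+|t|^\delta)^{-\gamma'}\Pi(|t|)$. By \eqref{tail}, $q_\rS=c_bq$. The transforms of $F$ and $-\partial_yH(\cdot,1)$ are positive multiples of $\GW(r)$ and $\gamma\GW(r)-r\GW'(r)$, with $r=|h|$. Both are positive for $r<1$. This proves Condition B.
\end{proof}

\section{Proofs of the compatibility theorems}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Here indices are pairs $(j,k)$, with $j$ for space and $k$ for time, and $N_{(j,k)}=2^{jd+k}$.

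\emph{Upper bound.} Assume $I_{R',T'}(\psi)<\infty$ and fix $T''\in(T_*,T')$. Let $\widetilde\psi(t)=\psi(\min(t,T''))$ if this number is less than $R'$, and $\widetilde\psi(t)=\infty$ otherwise. Then $\widetilde\psi$ is positive and nonincreasing. It is constant beyond $T''$, and comparing that part with the integral over $(T'',T')$ gives
$$\int_0^\infty t^{-2}\widetilde\psi(t)^{-d}\dd t\lesssim I_{R',T'}(\psi).$$
The set
$$\Gamma=\{(j,k):2^{-j}>\widetilde\psi(2^{-k})\}\cup\{(j,k):j\le0,\ k\le0\}$$
is a lower set containing $0$. Using monotonicity on each interval $[2^{-k},2^{1-k}]$, we get
$$\sum_\Gamma2^{jd+k}\lesssim1+\sum_{k\in\Z}2^k\widetilde\psi(2^{-k})^{-d}\lesssim1+I_{R',T'}(\psi).$$

If $R_0<R'$, choose the spatial factor of $\chi$ equal to one for $|h|\le R_0$ and to zero for $|h|\ge R'$. Otherwise $\diam D<R'$, and we take this factor identically one. Choose the temporal factor in the same way, with $T_0$ and $T''$. Lemma \ref{lem:construct} gives a kernel with $\KL(K)\lesssim1+I_{R',T'}(\psi)$.

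Let $(h,t)\in X-X$, with $t\ne0$ and $K(h,t)\ne0$. Then $|h|<R'$ and $|t|<T''$, and $(h,t)\in B_{(j,k)}$ for some $(j,k)\notin\Gamma$. Hence $|h|\le2^{-j}\le\widetilde\psi(2^{-k})\le\widetilde\psi(|t|)$. If $\psi(|t|)<R'$, this says $|h|\le\psi(|t|)$. Otherwise $|h|<R'\le\psi(|t|)$. So $K$ has dynamical radius $\psi$ on $X$.

\emph{Lower bound.} Let $K$ have dynamical radius $\psi$, and let $l\in\N$. Suppose that $\psi(2^{-k-l})\le2^{-j-l}$. Every pair in $\cS_{(j,k)}$ then has time lag at most $2^{-k-l}$ or spatial lag at most $2^{-j-l}$. Thus $|\cS_{(j,k)}|\lesssim2^{-l}/N_{(j,k)}$. Fix $l$ so large that every such $(j,k)$ with $j,k\ge j_0$ is thin, and put $r_0=2^{-j_0-l}$. Summing first over $j$ in Lemma \ref{lem:thin} gives
$$\KL(K)\gtrsim\sum_{k\ge j_0}\frac{2^k\,\one\{\psi(2^{-k-l})\le r_0\}}{\psi(2^{-k-l})^d}\gtrsim\int_0^{r_0}\frac{\one\{\psi(t)\le r_0\}}{t^2\psi(t)^d}\dd t .$$
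The last step uses $\psi(t)\ge\psi(2^{-k-l})$ on $[2^{-k-l-1},2^{-k-l}]$.

In the rest of the integral $I_{R,T}(\psi)$, either $r_0<\psi(t)<R$ or $r_0<t\le T$. This rest is therefore at most
$$r_0^{-d}\sup\{1/t:\psi(t)<R\}+r_0^{-1}\psi(T)^{-d},$$
where the supremum of the empty set is zero.

Since $D$ is connected, we can fix $s,s'\in D$ with $R<|s-s'|<R_*$. If $\psi(\rho)<R$, then $K$ vanishes between these two sites at all time lags of at least $\rho$. Point 1 of Lemma \ref{lem:axes} bounds the first term by $C(1+\KL(K))$. Next, fix $t,t'\in\cT$ with $T<|t-t'|<T_*$. Point 2 of that lemma applies to every $\rho>\psi(T)$, and bounds the second term in the same way. This proves \eqref{main1}.

\emph{Existence.} Under the assumption of point 1, choose $R'\in(R_*,\psi(0+))$ and $T'>T_*$ with $\psi(T')>0$. The integrand of $I_{R',T'}(\psi)$ vanishes near zero and is bounded, so the kernel above has finite divergence. For point 2, if $\psi(0+)<R_*$, then $I_{R,T}(\psi)=\infty$ for $R\in(\psi(0+),R_*)$. If $\psi(t)=0$ for some $t<T_*$, then $I_{R,T}(\psi)=\infty$ for $T\in(t,T_*)$. In both cases $J(\psi)=\infty$.
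\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
\emph{Upper bound.} For an integer $L\ge1$, apply Lemma \ref{lem:construct} with $\chi\equiv1$ and
$$\Gamma=\Big\{j\in\Z^p:\sum_id_i\max(j_i,0)<L\Big\}.$$
Summing over the negative coordinates costs only a constant factor, so $V\lesssim2^LL^{p-1}$. If $x\in(X-X)\cap B_j$, then $|x_i|\lesssim2^{-\max(j_i,0)}$, because $X$ is bounded. Hence, within $X-X$, the kernel is nonzero only where
\begin{equation}\label{cross}
\prod_i|x_i|^{d_i}\le C2^{-L}.
\end{equation}
Integration in the variables $|x_i|^{d_i}$ shows that this part of $X-X$ has measure $O(2^{-L}L^{p-1})$. Thus
$$\Fill(K)\le C_12^{-L}L^{p-1},\qquad\KL(K)\lesssim2^LL^{p-1}.$$
Take the least $L$ with $C_12^{-L}L^{p-1}\le v$. For small $v$ we have $L\asymp\log(1/v)$ and $2^L\asymp v^{-1}L^{p-1}$, which gives the upper bound. For the space and time blocks, \eqref{cross} reads $|h|\le(\varrho/|t|)^{1/d}$, with $\varrho=C2^{-L}\asymp v/\log(1/v)$.

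\emph{Lower bound.} Let $K$ be any kernel with $\Fill(K)\le v$, and let
$$\mathcal L=\Big\{j:\min_ij_i\ge j_0,\ L\le\sum_id_ij_i<L+n\Big\}.$$
For large $L$ we have $\#\mathcal L\gtrsim L^{p-1}$, and $N_j\asymp2^L$ on $\mathcal L$. By Lemma \ref{lem:thin}, the number of thin indices in $\mathcal L$ is $O(2^{-L}\KL(K))$.

If $j\in\mathcal L$ is not thin, then $|\cS_j|>c_0/N_j$. Remove from $\cS_j$ the pairs with $|x_i-y_i|<\varepsilon2^{-j_i}$ for some $i$. They have measure $O(\varepsilon/N_j)$. For a small fixed $\varepsilon$, the remaining set $\cS_j'$ therefore has measure at least $c_0/(2N_j)$. On $\cS_j'$ we have $\varepsilon\le2^{j_i}|x_i-y_i|\le M+1$ for every $i$. So each pair $(x,y)$ belongs to a bounded number of these sets, and $\sum_j|\cS_j'|\lesssim v$. The number of indices in $\mathcal L$ that are not thin is thus $O(2^Lv)$.

Adding the two counts gives, for all large $L$,
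$$L^{p-1}\le C_2\big(2^Lv+2^{-L}\KL(K)\big).$$
Take the largest $L$ with $2C_22^Lv\le L^{p-1}$. For small $v$, again $L\asymp\log(1/v)$ and $2^L\asymp v^{-1}L^{p-1}$. Therefore $\KL(K)\gtrsim2^LL^{p-1}\asymp v^{-1}\log^{2(p-1)}(1/v)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compact}]
For point 1, necessity follows from Theorem \ref{thm:radius} with $\psi=h_o\one_{(0,t_o]}$. If $h_o\ge R_*$ and $t_o\ge T_*$, then $K_0$ itself has compact support $(h_o,t_o)$ on $X$.

For point 2, let $Q^1_\rS$ and $Q^1_\rT$ correspond to $\sigma=\beta=\xi=1$. Scaling gives
$$Q_\rS(h)=\sigma^2\xi^{1-b}Q_\rS^1(h/\beta),\qquad Q_\rT(t)=\sigma^2\beta^{d-a}Q_\rT^1(t/\xi).$$
Suppose that the models with parameters $(\sigma_i^2,\beta_i,\xi_i)$, $i=0,1$, are compatible. By point 3 of Lemma \ref{lem:axes}, these functions agree near the origin. Dividing by the values at zero gives $Q_\rS^1(h/\beta_0)=Q_\rS^1(h/\beta_1)$ for small $h$. If $\beta_0\ne\beta_1$, iteration and continuity make $Q_\rS^1$ constant near zero. This is impossible, since a nonzero covariance function with a spectral density has a strict maximum at the origin. So $\beta_0=\beta_1$. The same argument with $Q_\rT^1$ gives $\xi_0=\xi_1$, and the values at zero give $\sigma_0^2=\sigma_1^2$. The converse is trivial.
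\end{proof}

\section{Maximum likelihood under a sparse compatible kernel}\label{appD}

The following consequence of compatibility is standard in spirit; compare \cite{WL}. We include the short proof.

\begin{prop}
Let $K$ be compatible with $K_0$, and let $Z$ have covariance $\sigma_0^2K_0$. Let $Z_N$ be the vector of observations at any $N$ distinct points of $X$, and $\Sigma_N$ the matrix of $K$ at these points. The maximum likelihood estimator $\hat\sigma_N^2=Z_N^\top\Sigma_N^{-1}Z_N/N$ in the model $\sigma^2K$ satisfies
$$\hat\sigma_N^2\to\sigma_0^2\quad\text{almost surely},\qquad\sqrt N(\hat\sigma_N^2-\sigma_0^2)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,2\sigma_0^4).$$
\end{prop}

\begin{proof}
The ratio $\hat\sigma_N^2/\sigma_0^2$ has the law of $N^{-1}\sum_{i\le N}Y_i^2/\lambda_{i,N}$, with independent standard normal $Y_i$. Here the $\lambda_{i,N}$ are the eigenvalues of the compression of the operator in \eqref{FH} to the span of the observations. They lie in a fixed compact subset of $(0,\infty)$.

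Let $(s_i)$ be the decreasing rearrangement of $(|\lambda_i-1|)$. Compression does not increase singular values, and $(s_i)$ is square summable. Hence $\sum_i|\lambda_{i,N}-1|\le\sum_{i\le N}s_i=o(\sqrt N)$. The ratio thus has mean $1+o(N^{-1/2})$, variance $(2+o(1))/N$ and fourth central moment $O(N^{-2})$. The Borel--Cantelli lemma and Lyapunov's theorem give the two claims.
\end{proof}

\end{document}
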